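# ELIMINABILITY OF TYPES FROM REGULAR EFSS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regular EFSs define exactly the context-free languages, but they can define more once their variables carry context-free types. In this paper, we ask which types are responsible. First, we prove a converse of the Bar-Hillel theorem: a deterministic context-free language has a context-free intersection with every context-free language if and only if it is regular outside finitely many sets of the form $uv^*wx^*y$. Next, we consider types tested inside a recursion. We show that a finite set of deterministic types closed under complement can be eliminated from all regular EFSs if and only if each type has the above form and the types satisfy a common periodicity condition. Both characterizations are decidable. For types of XML documents, the periodicity condition holds automatically and closure under complement is not needed.

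*Key Words and Phrases:* Typed EFSs, Deterministic context-free languages, Intersection, Semilinear sets, XML schemata.

## 1. Introduction

A type restricts the strings that may be substituted for a variable. Types make a formal system easier to write, but they may also change its expressive power. In this paper, we study when this happens for regular elementary formal systems.

The *elementary formal systems* (*EFSs*) of Smullyan (1961) are Horn programs on strings. Arikawa et al. (1992) proved that the regular EFSs define exactly the context-free languages, and Kiwata & Arikawa (1996) added types to EFSs. Sugimoto (2009) modeled XML documents by regular EFSs with context-free types, and observed that such a system can define $\{a^nb^nc^n\mid n\ge1\}$. These systems are special conjunctive grammars in the sense of Okhotin (2001). We call a finite set of types *eliminable* if all regular EFSs using these types define context-free languages, and we ask which sets are eliminable.

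A single use of a type $T$ computes an intersection. Hence we first need to know when $T\cap C$ is context-free for every context-free language $C$. Two sufficient conditions are classical: $T$ is regular (Bar-Hillel et al. (1961)), or $T$ is a context-free subset of some $v^*x^*$ (Ginsburg & Spanier (1964)). We show that, for deterministic languages, these two reasons account for all cases. Such a language has the property if and only if it is regular outside finitely many sets $uv^*wx^*y$, and this is decidable (Theorem 4.4).

The closest earlier results concern regularity. Stearns (1967) showed that it is decidable for deterministic languages. Jančar & Šíma (2021) showed that its failure is always witnessed on one set $uv^*wx^*y$, and we use their theorem. A witness with two loops, however, is exactly the kind that does no harm under intersection, so our task is to find a third loop. Related questions for the shuffle were studied by Latteux (1979) and Barloy et al. (2026), and Silva (2026) gave criteria for the intersection of a given pair of languages. We know of no earlier characterization for intersection with all context-free languages.

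Next, we consider types tested inside a recursion, where a new obstruction appears. The types $\{a^nb^n\}$ and $\{a^nb^{2n}\}$ are each eliminable, but together they simulate two-counter machines. We show that, for deterministic types closed under complement, a conflict between two such ratios is the only further obstruction (Theorem 5.7).

Finally, we determine the eliminable sets of deterministic types of XML documents. For nondeterministic types we obtain a sufficient condition, necessary conditions, and undecidability, but not a characterization.

## 2. Preliminaries

This section fixes the notation and states the known results that we use. For a set $L$, we write $L(z)=1$ if $z\in L$, and $L(z)=0$ otherwise. The unit vectors are denoted by $\mathbf e_i$. A vector is *positive* if all its coordinates are, and $\mathbf n\ge N$ means that all coordinates of $\mathbf n$ are at least $N$.

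### 2.1. Typed regular EFSs

Let $\Sigma$ be a finite alphabet. A *type* is a context-free subset of $\Sigma^+$. It is *deterministic* if a deterministic pushdown automaton accepts it. Complements of types are taken in $\Sigma^+$.

Following Sugimoto (2009), a *typed regular EFS* $\Gamma$ is a finite set of clauses
$$p(\pi)\leftarrow q_1(\xi_1),\dots,q_m(\xi_m)\qquad(m\ge0).$$
Here $\pi$ is a nonempty string of letters and variables in which no variable is repeated, $\xi_1,\dots,\xi_m$ are distinct variables of $\pi$, and each variable $\xi$ of $\pi$ has a type, written $\xi:T$. The type $\Sigma^+$ is left unwritten.

The languages $L(\Gamma,p)$ are the least sets with the following property for each clause. If $\theta$ replaces every variable by a string of its type, and $\xi_i\theta\in L(\Gamma,q_i)$ for all $i$, then $\pi\theta\in L(\Gamma,p)$.

**Definition 2.1.** Let $\mathcal T$ be a finite set of types. A typed regular EFS is *over* $\mathcal T$ if its types belong to $\mathcal T\cup\{\Sigma^+\}$. The set $\mathcal T$ is *eliminable* if $L(\Gamma,p)$ is context-free for every $\Gamma$ over $\mathcal T$ and every $p$.

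By adding predicate symbols, we can put every clause into one of the forms
$$p(a)\leftarrow,\qquad p(\xi\zeta)\leftarrow q(\xi),r(\zeta),\qquad p(\xi)\leftarrow q(\xi)\ \text{ with }\xi:T.$$
A clause of the last form is a *test*. Every finite set of regular types is eliminable: annotate each predicate symbol with the image of its argument in a finite monoid recognizing the types.

### 2.2. Context-free languages and semilinear sets

A *scheme* is an expression $\Phi=u_0v_1^*u_1\cdots v_k^*u_k$ in which the *loops* $v_i$ are nonempty strings. We put
$$\Phi(\mathbf n)=u_0v_1^{n_1}u_1\cdots v_k^{n_k}u_k,\qquad S(L,\Phi)=\{\mathbf n\in\mathbb N^k\mid\Phi(\mathbf n)\in L\}.$$
The *range* of $\Phi$ is $\Phi(\mathbb N^k)$. For $\mathbf c\in\mathbb N^k$, let $\Phi_{\mathbf c}$ be the scheme obtained by replacing $u_i$ with $v_i^{c_i}u_i$ for $i\ge1$. Thus $\Phi_{\mathbf c}(\mathbf n)=\Phi(\mathbf c+\mathbf n)$.

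The following results are all effective.

**(K1)** The semilinear sets are the sets definable in Presburger arithmetic, which is decidable. They are the Boolean combinations of linear inequalities and congruences (Ginsburg & Spanier (1966)). The Parikh image of a context-free language is semilinear (Parikh (1966)).

**(K2)** If $L$ is context-free, then $S(L,\Phi)$ is a finite union of linear sets whose periods have at most two nonzero coordinates. This is Theorem 5.4.2 of Ginsburg (1966), applied to $\{a_1^{n_1}\cdots a_k^{n_k}\mid\Phi(\mathbf n)\in L\}$, which is an image of $L$ under a rational transduction. Conversely, if $S$ is semilinear, then $\Phi(S)$ is regular for $k\le1$ and context-free for $k=2$.

**(K3)** From a reduced grammar for $L$, one can find either strings $z_i$ with $L\subseteq z_1^*\cdots z_k^*$, or derivations $A\Rightarrow^*v_1Ax_1$ and $A\Rightarrow^*v_2Ax_2$ with $v_1v_2\ne v_2v_1$ or $x_1x_2\ne x_2x_1$ (Ginsburg & Spanier (1964)).

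**(K4)** A nonterminal $A$ is *self-embedding* if $A\Rightarrow^*vAx$ for nonempty terminal strings $v,x$. A grammar without such nonterminals generates a regular language (Chomsky (1959)).

**(K5)** It is decidable whether a deterministic context-free language is regular. If it is, a finite automaton for it can be computed (Stearns (1967)).

**(K6)** Let $L$ be deterministic context-free and not regular. There are nonempty strings $u,v,w,x,y$ and a language $L'$, equal to $L$ or its complement, such that, for all $m\ge0$ and $n>0$,
$$\bigl(uv^mwx^{n-1}y\notin L'\text{ and }uv^mwx^ny\in L'\bigr)\iff m=n$$
(Jančar & Šíma (2021), Theorem 1).

## 3. Safe languages and almost regular languages

This section shows that non-regular behavior on three independent loops can always be exposed by an intersection.

**Definition 3.1.** A language $T$ is *safe* if $T\cap C$ is context-free for every context-free language $C$. A *double loop* is the range of a scheme with at most two loops. A context-free language $T$ is *almost regular* if $T\setminus F$ is regular for some finite union $F$ of double loops.

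We may always enlarge $F$ by further double loops. Hence finite unions of almost regular languages are almost regular.

**Lemma 3.2.** *Every almost regular language is safe. Every member of an eliminable set is safe.*

*Proof.* For a scheme $\Phi$ with at most two loops, the part of $T\cap C$ in its range is $\Phi(S(T,\Phi)\cap S(C,\Phi))$. This is context-free by (K1) and (K2). The part outside $F$ is the intersection of $C$ with a regular language.

For the second statement, let $q$ define $C\setminus\{\varepsilon\}$ without types, and add the test $p(\xi)\leftarrow q(\xi)$ with $\xi:T$. ∎

Adjacent loops $v_i,v_{i+1}$ of a scheme *merge* if $v_i^\omega=u_iv_{i+1}^\omega$. A *block* is a maximal sequence of consecutive loops in which all adjacent pairs merge. The *rank* of the scheme is the number of blocks. The blocks do not change when we replace loops by their powers or pass from $\Phi$ to $\Phi_{\mathbf c}$.

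**Lemma 3.3.** *Let $\Phi$ have $k$ loops and rank $r$, and let $P$ be a common multiple of the lengths of its loops.*

1. *Inserting a new loop at any position of some $u_i$ does not decrease the rank.*
2. *There is a scheme $\bar\Phi$ with $r$ loops and rank $r$ such that $\Phi(\mathbf n)=\bar\Phi(\mathbf m)$ whenever $P$ divides every $n_i|v_i|$. Here $Pm_j$ is the sum of $n_i|v_i|$ over the $j$th block. The range of $\Phi$ is a finite union of ranges of schemes with $r$ loops.*
3. *If $r=k$, then $\Phi$ is injective on $\{\mathbf n\ge N\}$ for some $N$.*

*Proof.* (1) Let $v$ be inserted between two loops by splitting $u_i=u'u''$. If both new pairs merge, then $v_i^\omega=u'v^\omega=u'u''v_{i+1}^\omega$, so the old pair merged. Insertion into $u_0$ or $u_k$ affects no old pair.

(2) Replace every loop by its power of length $P$. If $v_i$ and $v_{i+1}$ merge, then $v_iu_i=u_iv_{i+1}$, and therefore $v_i^su_iv_{i+1}^t=v_i^{s+t}u_i$. After the loop $v_{i+1}$ is deleted, $v_i$ merges with $v_{i+2}$ exactly when $v_{i+1}$ did. Repeated deletion gives $\bar\Phi$. For the last statement, apply this to the finitely many $\Phi_{\mathbf c}$ with $c_i|v_i|<P$, where the $v_i$ are the original loops.

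(3) Choose $N$ so that no $u_iv_{i+1}^N$ is a prefix of $v_i^\omega$. Suppose that $\Phi(\mathbf n)=\Phi(\mathbf n')$ with $\mathbf n,\mathbf n'\ge N$, and that the first difference is $n'_i-n_i=t>0$. Comparing lengths gives $i<k$. After cancellation, $z=u_iv_{i+1}^N$ is a prefix of $v_i^tz$, and hence of $v_i^\omega$. This is a contradiction. ∎

For a context-free language $L$ and a positive rational vector $\mathbf d$, put
$$L_\Phi(\mathbf d)=\lim_{n\to\infty}L\bigl(\Phi(n!\,\mathbf d)\bigr).$$
The limit exists because a semilinear set is ultimately periodic along a rational ray. For the same reason, it is unchanged when $\mathbf d$ is multiplied by a positive rational number. By Lemma 3.3(2), it depends only on the *block sums* $\sum d_i|v_i|$.

We call $\Phi$ *critical* for $L$ if $L_\Phi$ is not constant. A scheme of rank one is never critical, and a regular language has no critical scheme.

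**Example 3.4.** The scheme $a^*b^*c^*$ has rank three. It is critical for the type $\{a^nb^nc^m\mid n,m\ge1\}$ used by Sugimoto (2009), since the limit is $1$ at $(1,1,1)$ and $0$ at $(2,1,1)$.

**Lemma 3.5.** *Let $T$ be safe, let $\Phi$ have $k\ge3$ loops and rank $k$, and put $S=S(T,\Phi)$. There are $N,P\ge1$ such that $S(\mathbf n+P\mathbf e_i)=S(\mathbf n)$ for all $i$ and all $\mathbf n\ge N$. Consequently, no scheme of rank at least three is critical for $T$.*

*Proof.* Since $T=T\cap\Sigma^*$ is context-free, we can describe $S$ by inequalities and by congruences modulo some $P$. The set
$$B_i=\{\mathbf n\mid S(\mathbf n+P\mathbf e_i)\ne S(\mathbf n)\}$$
is semilinear. It lies in finitely many hyperplanes, because some inequality must change its value between $\mathbf n$ and $\mathbf n+P\mathbf e_i$.

Suppose that no $N$ works. Then a linear component of some $B_i$ is unbounded in every coordinate. The sum $\mathbf d$ of its periods is positive, and $\mathbf c+\mathbb N\mathbf d\subseteq B_i$ for some $\mathbf c$. By Lemma 3.3(3), we may take $\mathbf c$ so large that $\Phi_{\mathbf c}$ is injective.

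We use two partitions of $\{1,\dots,k\}$:

- $\mathcal P$ consists of $\{1,2\},\{3,4\},\dots$, together with $\{k\}$ if $k$ is odd.
- $\mathcal Q$ consists of $\{2,3\},\{4,5\},\dots$, together with $\{1\}$ if $k$ is odd and $\{1,k\}$ if $k$ is even.

Each is non-crossing and has at most one singleton. Since $k\ge3$, no two indices share a part in both partitions.

Fix one of the partitions, a positive integer vector $\mathbf g$, and $\mathbf b\in\{\mathbf c,\mathbf c+P\mathbf e_i\}$. For a part $I$, let $\mathbf g_I$ agree with $\mathbf g$ on $I$ and vanish elsewhere. Put $M=\sum_I\mathbb N\mathbf g_I$. The language $C=\Phi_{\mathbf b}(M)$ is context-free, because the parts do not cross and have size at most two. By injectivity,
$$S(T\cap C,\Phi_{\mathbf b})=\{\mathbf n\in M\mid\mathbf b+\mathbf n\in S\}.$$

As $T$ is safe, (K2) applies to this set. Each period is a difference of two elements of $M$ and has at most two nonzero coordinates, so it is a multiple of a single $\mathbf g_I$. In the coordinates given by the $\mathbf g_I$, the set is thus a finite union of products of ultimately periodic sets. It follows that $T_{\Phi_{\mathbf b}}(\mathbf g)$ does not change when each $\mathbf g_I$ is multiplied by its own positive integer.

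Apply this to $\mathbf d$, first with $\mathcal P$ and then with $\mathcal Q$. Let $I(l)\in\mathcal P$ and $J(l)\in\mathcal Q$ be the parts containing $l$. For arbitrary positive integers $s_I,t_J$, define $\mathbf g$ by
$$g_l=s_{I(l)}\,t_{J(l)}\,d_l .$$
The limits for the two choices of $\mathbf b$ differ at $\mathbf d$, so they differ at $\mathbf g$. That is, $\mathbf c+n!\,\mathbf g\in B_i$ for all large $n$. Hence $\mathbf g$ is annihilated by the linear form of one of the hyperplanes.

The monomials $s_{I(l)}t_{J(l)}$ are pairwise distinct, so each of these forms gives a nonzero polynomial in the $s_I$ and $t_J$. Their product cannot vanish at all positive integers. This contradiction proves the first statement. The second follows by applying the first to $\bar\Phi$. ∎

**Corollary 3.6.** *The intersection of a safe language with the range of any scheme is almost regular.*

*Proof.* We use induction on the number $k$ of loops, the case $k\le2$ being trivial. If two loops merge, apply Lemma 3.3(2). Otherwise, the intersection with $\Phi(\{\mathbf n\ge N\})$ is regular by Lemma 3.5. The remaining exponent vectors give finitely many schemes with $k-1$ loops. ∎

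The next two lemmata supply schemes.

**Lemma 3.7.** *A non-regular deterministic context-free language has a critical scheme with two loops.*

*Proof.* With the strings of (K6), let $\Psi=uvv^*wx^*y$ and $\Psi'=uvv^*wx^*xy$. The pair $(L'_\Psi(\mathbf d),L'_{\Psi'}(\mathbf d))$ equals $(0,1)$ for $\mathbf d=(1,1)$, but not for $\mathbf d=(2,1)$. Hence $\Psi$ or $\Psi'$ is critical. ∎

**Lemma 3.8.** *Let $L\subseteq\Sigma^*\#\Sigma^*\#\Sigma^*$ be context-free, and let $h$ erase the new letter $\#$. One can compute one of the following:*

1. *finitely many double loops covering $h(L)$;*
2. *a scheme $\Phi$ such that $\Phi(n,\dots,n)\in L$ for all $n$, and $h(\Phi)$ has rank at least three.*

*Proof.* Note that $\Phi(n,\dots,n)\in L$ for all $n$ forces the loops to be free of $\#$.

If (K3) gives two derivations, take the corresponding scheme
$$uv_1^*v_2^*v_1^*wx_1^*x_2^*x_1^*y,$$
omitting empty loops. Non-commuting strings have different infinite powers, so the rank is at least three.

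Otherwise $L\subseteq z_1^*\cdots z_k^*$. Consider a linear component of $S(L,z_1^*\cdots z_k^*)$, with constant $\mathbf c$ and sum of periods $\mathbf d$. Let
$$\Phi=z_1^{c_1}(z_1^{d_1})^*\cdots z_k^{c_k}(z_k^{d_k})^*,$$
again omitting empty loops. Then $\Phi(n,\dots,n)\in L$ for all $n$. If $h(\Phi)$ has rank at least three, we are done. If not, replace each of its loops $z_i^{d_i}$ by $z_i$. The rank is unchanged, and the range now contains all the erased strings of the component. By Lemma 3.3(2), this range is a finite union of double loops. ∎

## 4. Safe deterministic languages

This section characterizes the safe deterministic languages. The idea is to approximate a pushdown automaton by pretending that a repeatable part of its stack is repeated without bound. If the language is safe, the approximation is regular and its errors lie in finitely many double loops.

Let $T$ be accepted by a deterministic pushdown automaton in the following standard form. Each *mode* $pX$, consisting of a state and a top symbol, has either a single move $pX\xrightarrow{\varepsilon}q$ or exactly one move $pX\xrightarrow{a}q\gamma$ for each $a\in\Sigma$. In the latter case it is *stable*. The stack initially holds one symbol and never becomes empty. A string is accepted if the stable mode reached after reading it is accepting.

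A *return of kind* $e=(p,X,q)$ is a part of a computation that starts in some $pX\delta$ and ends, in state $q$, when the stack first becomes $\delta$. In the usual grammar of the automaton, the nonterminal $[pXq]$ generates the strings read by such returns. We call $e$ *recursive* if $[pXq]$ is self-embedding. A computation is *plain* if it contains no return of a recursive kind. We define two families of languages:

- $U_{pX}$ consists of the strings read by plain computations from the initial configuration to the mode $pX$.
- $W_e$ consists of the strings read by returns of kind $e$ that contain no shorter return of a recursive kind.

**Lemma 4.1.** *The languages $U_{pX}$ and $W_e$ are effectively regular.*

*Proof.* Delete the self-embedding nonterminals. By (K4), the remaining ones generate regular languages, and $W_e$ is a finite union of products of these languages and letters.

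For $U_{pX}$, add nonterminals $\langle rY\rangle$ for unfinished returns, and the production $\langle pX\rangle\to\varepsilon$. For each move $rY\xrightarrow{a}r_1Y_1\cdots Y_l$, each $i\le l$, and all states $r_2,\dots,r_i$, add
$$\langle rY\rangle\to a\,[r_1Y_1r_2]\cdots[r_{i-1}Y_{i-1}r_i]\,\langle r_iY_i\rangle ,$$
provided that no deleted nonterminal occurs in it. The new nonterminal for the initial mode generates $U_{pX}$. The new nonterminals occur only at the right end, so (K4) applies again. ∎

Fix a recursive kind $e=(p,X,q)$ with $W_e\ne\emptyset$. There are nonempty strings $v,x$ and a stack string $\gamma$ with
$$pX\xrightarrow{v}pX\gamma,\qquad q\gamma\xrightarrow{x}q .$$
Define a partial map $\eta$ on states by $\eta(r)=r'$ if $r\gamma\xrightarrow{\varepsilon}r'$. Replacing $v,x,\gamma$ by their powers with a common exponent, we may assume that $\eta\circ\eta=\eta$.

The mode $pX$ is stable, so each $u\in U_{pX}$ leads to a unique configuration $pX\delta_u$. Put
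$$G_e=\{u\#y\mid u\in U_{pX},\ y\text{ is accepted from }q\gamma^m\delta_u\text{ for all large }m\}.$$

**Lemma 4.2.** *The language $G_e$ is effectively deterministic context-free. For $u\in U_{pX}$, $w\in W_e$, $y\in\Sigma^*$ and $n\ge0$,*
$$T(uv^nwx^ny)=T(uwy),\tag{1}$$
$$T(uv^mwx^ny)=G_e(u\#y)\quad\text{if }m\ge n+|y|+2.\tag{2}$$

*Proof.* Simulate the automaton on $u$ while checking that $u\in U_{pX}$. On reading $\#$, replace $pX$ by $q\Omega$, where $\Omega$ is a new stack symbol, and continue the simulation. Whenever $\Omega$ is on top in a state $r$, pop it and enter $\eta(r)$ if $\eta(r)$ is defined. Otherwise expand $\Omega$ to $\gamma\Omega$.

A letter is read between any two expansions, so at most $|y|+1$ expansions occur on $y$. By idempotence, popping $\Omega$ has the same effect as popping any positive power of $\gamma$ by $\varepsilon$-moves. Hence the run agrees with the run from $q\gamma^m\delta_u$ for every $m\ge|y|+2$.

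Both equations follow, because $uv^mwx^n$ leads to $q\gamma^{m-n}\delta_u$ for $m\ge n$. ∎

**Lemma 4.3.** *Suppose that no scheme of rank at least three is critical for $T$. Then $G_e$ is regular, and finitely many double loops cover*
$$E_e=\{uwy\mid u\in U_{pX},\ w\in W_e,\ T(uwy)\ne G_e(u\#y)\}.$$

*Proof.* Suppose that $G_e$ is not regular. By Lemma 3.7, there are a scheme $\Psi$ with loops $v_1,v_2$ and vectors $\mathbf d,\mathbf d'$ at which $(G_e)_\Psi$ takes the values $1$ and $0$.

The regular language $U_{pX}\#\Sigma^*$ contains $G_e$ and has no critical scheme. It therefore contains both $\Psi(n!\,\mathbf d)$ and $\Psi(n!\,\mathbf d')$ for large $n$. In particular, $\#$ occurs once in $\Psi$, outside the loops.

Choose $w\in W_e$ and replace $\#$ by $v^*w$. This gives a scheme $\Phi$ with three loops. We write the coordinate of the new loop first. By (2),
$$T_\Phi(D,\mathbf d)=1,\qquad T_\Phi(D',\mathbf d')=0\qquad\text{for all large }D,D'.$$
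Thus $\Phi$ is critical, and its rank must be two.

If the old loops are adjacent in $\Phi$, they do not merge, since $\Psi$ is critical. So the new loop forms a block with one old loop $v_i$, and the other old loop $v_j$ forms a block alone. Rescale $\mathbf d'$ so that $d'_j=d_j$, and choose large rational numbers $D,D'$ with
$$D|v|+d_i|v_i|=D'|v|+d'_i|v_i| .$$
The two vectors have the same block sums but different limits. This contradiction shows that $G_e$ is regular.

Since $T$ and its complement are context-free, so are the languages
$$L_b=\{u\#w\#y\mid u\in U_{pX},\ w\in W_e,\ T(uwy)=b,\ G_e(u\#y)=1-b\}$$
for $b=0,1$. We have $E_e=h(L_0)\cup h(L_1)$. It remains to exclude the second alternative of Lemma 3.8 for $L_b$.

Suppose that it holds, with $\Phi(n,\dots,n)=u_n\#w_n\#y_n$. Replace the first $\#$ of $\Phi$ by $v^*$ and the second by $x^*$. By Lemma 3.3(1), the resulting scheme has rank at least three. By (1),
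$$T(u_nv^nw_nx^ny_n)=b .$$
Since $|y_n|=O(n)$, equation (2) gives
$$T(u_nv^{Dn}w_nx^ny_n)=1-b$$
for a large constant $D$ and all $n\ge1$. The scheme is therefore critical, contrary to the assumption. ∎

**Theorem 4.4.** *For a deterministic context-free language $T$, the following conditions are equivalent:*

1. *$T\cap C$ is context-free for every context-free language $C$.*
2. *No scheme of rank at least three is critical for $T$.*
3. *$T\setminus F$ is regular for some finite union $F$ of sets $uv^*wx^*y$.*

*The conditions are decidable from a deterministic pushdown automaton for $T$. When they hold, $F$ can be computed.*

*Proof.* Condition 3 implies condition 1 by Lemma 3.2, and condition 1 implies condition 2 by Lemma 3.5.

Assume condition 2, and let $e$ range over the recursive kinds with $W_e\ne\emptyset$. By Lemma 4.3, a finite union $F$ of double loops covers all $E_e$. Moreover, the language
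$$R=\bigcup_{pX\text{ stable and accepting}}U_{pX}\ \cup\ \bigcup_e\{uwy\mid u\#y\in G_e,\ w\in W_e\}$$
is regular. The definition of $E_e$ gives $R\setminus F\subseteq T$.

Conversely, let $z\in T\setminus F$. If the computation on $z$ is plain, then $z\in R$. Otherwise, take the returns of recursive kinds that end earliest, and choose the shortest of them. If its kind is $e=(p,X,q)$, then $z=uwy$ with $u\in U_{pX}$ and $w\in W_e$. Since $z\notin E_e$, we have $u\#y\in G_e$, and so $z\in R$. Thus $T\setminus F=R\setminus F$ is regular.

To decide the conditions, test each $G_e$ by (K5), and then apply Lemma 3.8 to its languages $L_0,L_1$. If some $G_e$ is not regular or the second alternative occurs, then condition 2 fails, by the proof of Lemma 4.3. Otherwise we have computed $F$. ∎

## 5. Elimination of types

This section identifies the additional condition needed when types are tested inside a recursion.

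A *track* is a two-sided infinite string $Z=\cdots vv\,w\,xx\cdots$, indexed by the integers, with $v,x$ nonempty. For $i,j\ge0$, put $Z(i,j)=Z_{-i}\cdots Z_j$. For a context-free language $L$ and strings $u,y$, the set $\{(i,j)\mid uZ(i,j)y\in L\}$ is effectively semilinear. This follows from (K2) by splitting $i$ and $j$ into residue classes.

**Definition 5.1.** The *color* of $(i,j)$ is $\kappa(i,j)=\{T\in\mathcal T\mid Z(i,j)\in T\}$. The set $\mathcal T$ is *aligned on* $Z$ if there are a positive integer vector $\mathbf d$ and a number $N$ such that
$$\kappa(\mathbf n+\mathbf d)=\kappa(\mathbf n)\qquad\text{for all }\mathbf n\ge N.$$
It is *aligned* if it is aligned on every track.

Alignment on $Z$ does not depend on the choice of the origin. It always holds on a periodic track, where $Z(i,j)$ depends only on $i+j$ and a residue of $i$.

Let $P$ be a common multiple of $|v|$ and $|x|$. A *break* of a string is a position $r$ such that the letters at $r$ and $r+P$ differ. A non-periodic track has finitely many breaks, and at least one. For large $i,j$, the first break of $Z(i,j)$ then determines $i$, and the length determines $j$. So $(i,j)\mapsto Z(i,j)$ is injective for large $i,j$.

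If all types in $\mathcal T$ are almost regular, we use one set $F$ for all of them. We may assume that $v,w,x$ are nonempty in each of its double loops $uv^*wx^*y$. Indeed,
$$uv^*x^*y=ux^*y\cup uv^*vx^*y,\qquad ux^*y=\{uy\}\cup ux^*xx^*y,$$
and singletons may be dropped from $F$. We call the corresponding tracks $\cdots vv\,w\,xx\cdots$, with origin in $w$, the *tracks of* $F$.

**Lemma 5.2.** *A finite set of almost regular types is aligned if and only if it is aligned on the tracks of $F$. Given $F$, this is decidable.*

*Proof.* Let $Z$ be any non-periodic track. If $Z(i,j)\notin F$ for all large $i,j$, then the color is eventually determined by regular languages, and alignment on $Z$ holds.

Otherwise, one double loop $uv^*wx^*y$ of $F$ contains $Z(i,j)$ with $\min(i,j)$ arbitrarily large. Define breaks using a common multiple of $|v|$, $|x|$ and the two periods of $Z$. In a string of the double loop, every break lies within bounded distance of an end or of the displayed $w$. A fixed break of $Z$ is far from both ends, so $w$ lies within bounded distance of the origin. Passing to a subsequence fixes its position. Then $Z$ is a shift of $\cdots vv\,w\,xx\cdots$.

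Finally, alignment on a given track is expressed by a sentence of Presburger arithmetic. ∎

**Example 5.3.** Let $T_1=\{a^nb^n\mid n\ge1\}$ and $T_2=\{a^nb^{2n}\mid n\ge1\}$. On the track $\cdots aabb\cdots$, they have the periods $(1,1)$ and $(1,2)$, respectively. Thus $\{T_1\}$ and $\{T_2\}$ are aligned, but $\{T_1,T_2\}$ is not. The EFS
$$\Gamma=\left\{\begin{array}{lll}p(ab)\leftarrow; & q(\xi)\leftarrow p(\xi); & q(\xi b)\leftarrow q(\xi);\\ r(\xi)\leftarrow q(\xi)\ \ (\xi:T_2); & r(a\xi)\leftarrow r(\xi); & p(\xi)\leftarrow r(\xi)\ \ (\xi:T_1)\end{array}\right\}$$
has $L(\Gamma,p)=\{a^{2^n}b^{2^n}\mid n\ge0\}$.

A *walker* is a finite automaton with two counters $(i,j)$. A transition may increase one counter by one, or test whether $(i,j)$ belongs to a semilinear set. For a fixed track, its finite control can keep track of the next letters $Z_{-i-1}$ and $Z_{j+1}$.

**Lemma 5.4.** *Let $\mathcal T$ be aligned on $Z$, let $\Gamma$ be over $\mathcal T$, and let $u,y\in\Sigma^*$. Then $\{(i,j)\mid uZ(i,j)y\in L(\Gamma,p)\}$ is semilinear.*

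*Proof.* Assume that $\Gamma$ has the normal form of Section 2.1. Let $H$ be the set of factors of the strings $uZ(i,0)$ and $Z(0,j)y$. It is a finite union of ranges of schemes with at most one loop, so every context-free subset of $H$ is regular. Replacing each type $T$ by the regular type $T\cap H$ does not affect the derivations of strings in $H$. Hence every $L(\Gamma,q)\cap H$ is context-free, and therefore regular.

In a derivation tree of $uZ(i,j)y$, consider the path from the leaf $Z_0$ to the root. Every subtree branching off this path derives a string in $H$. A walker can follow the path as follows.

Its state holds the current predicate symbol, a suffix $u'$ of $u$, and a prefix $y'$ of $y$. The current string is $u'Z(i,j)y'$. To add a letter on the left, the walker either increases $i$, which is allowed only while $u'=\varepsilon$, or lengthens $u'$. Letters are added on the right symmetrically. For a binary clause, a finite automaton checks that the added string belongs to the required $L(\Gamma,q)\cap H$. For a test, the walker checks the semilinear condition $u'Z(i,j)y'\in T$. The set in the lemma is the set of counter values reachable in the state $(p,u,y)$.

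Let $\mathbf d,N$ witness alignment, and put $\ell=d_2i-d_1j$. For $i,j\ge N$, the color depends only on $\ell$ and on $i$ modulo $d_1$. For each residue, the values of $\ell$ giving a color form a Presburger-definable set of integers. On the finitely many remaining rows and columns, the color is ultimately periodic. Thus, while $u'=y'=\varepsilon$, every test is a Boolean combination of congruences and of inequalities
$$i\ge c,\qquad j\ge c,\qquad \ell\ge c .$$
Once $u'$ or $y'$ is nonempty, one counter is frozen, and every linear form varies monotonically.

Consequently, while $(u',y')$ is fixed, each inequality in the available tests is monotone along every run, except for those of the form $\ell\ge c$. Cut a run wherever $(u',y')$ changes or one of these monotone inequalities changes its value. This leaves boundedly many segments joined by single transitions. The values of the monotone inequalities on a segment can be verified at its two ends.

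With these values fixed, a segment is a run of a one-counter automaton. It stores $|\ell|$ in its counter, and the sign of $\ell$ and the residues of $i,j$ in its control. Let it first read the initial value of $|\ell|$ in unary, and then read one of two further letters for each increase of $i$ or $j$. By Parikh's theorem, the relation between the initial and final values of $(i,j)$ is semilinear. The reachable set is obtained from finitely many compositions of semilinear relations, so it is semilinear. ∎

**Theorem 5.5.** *Every finite aligned set of almost regular types is eliminable.*

*Proof.* Let $\Gamma$ be over the set and in normal form. A string $uv^swx^ty$ in a double loop of $F$ equals $uZ(i,j)y$, where $Z$ is the corresponding track and $i,j$ are affine functions of $s,t$. By Lemma 5.4 and (K2), every $L(\Gamma,p)\cap F$ is context-free.

Replace the type $T$ of each test by the regular type $T\setminus F$. For each $p$, add untyped clauses, with fresh auxiliary predicate symbols, that derive $p(z)$ for all $z\in L(\Gamma,p)\cap F$. The new system derives no additional strings for the old predicate symbols.

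It also derives all the old ones, by induction on the derivation. A string in $F$ is supplied by the added clauses, and a string outside $F$ passes the same tests as before. Since all the new types are regular, the languages are context-free. ∎

For the converse, we show that every failure of alignment permits a zigzag like that of Example 5.3.

**Lemma 5.6.** *An eliminable set of types that is closed under complement is aligned.*

*Proof.* Suppose that the set is not aligned on $Z$. Then $Z$ is not periodic. Describe $\kappa$ by inequalities $\alpha i+\beta j\ge c$ and by congruences modulo some $P$. We work in a quadrant $\{\mathbf n\ge N\}$ on which $Z(\mathbf n)$ determines $\mathbf n$ and all inequalities with $\alpha\beta\ge0$ are constant.

Call $\mathbf n$ a *horizontal change* if $\kappa(\mathbf n+P\mathbf e_1)\ne\kappa(\mathbf n)$, and a *vertical change* if $\kappa(\mathbf n+P\mathbf e_2)\ne\kappa(\mathbf n)$. The changes of each sort form a semilinear subset of finitely many lines of positive slope. After enlarging $N$, each of these two sets is a finite union of *rays* $\mathbf c+\mathbb N\mathbf d$ with $\mathbf d$ positive.

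*The rays of the two sorts have the same slopes.* Suppose that some ray of horizontal changes is parallel to no ray of vertical changes, and fix $K$. For $\mathbf n$ far along this ray, none of the points
$$\mathbf n+tP\mathbf e_2,\qquad \mathbf n+P\mathbf e_1+tP\mathbf e_2\qquad(0\le t<K)$$
is a vertical change. Hence $\mathbf n+KP\mathbf e_2$ is a horizontal change. As $K$ is arbitrary, infinitely many lines each contain infinitely many changes, which is impossible. The other direction is symmetric.

*There are at least two slopes.* Otherwise, all changes lie within bounded distance of a line $\mathbb R\mathbf d$, with $\mathbf d$ a positive integer vector. Let both coordinates of $\mathbf n$ be large, and join $\mathbf n$ to $\mathbf n+P\mathbf d$ by steps $P\mathbf e_1$ and $P\mathbf e_2$. If this path meets no change, its ends have the same color.

If it meets one, then $\mathbf n$ is within bounded distance of the line. In that case each form $\alpha i+\beta j$ either vanishes on $\mathbf d$ or has large absolute value at $\mathbf n$. So all inequalities and congruences agree at the two ends, and the colors are again equal. This would give alignment on $Z$.

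*A walker can oscillate between two slopes.* Choose $c$ so that every change lies in a strip $|j-\sigma i|\le c$, where $\sigma$ is one of the slopes. Let $\lambda<\mu$ be consecutive slopes. Choose a ray of vertical changes of slope $\mu$ and a ray of horizontal changes of slope $\lambda$. For suitable $Q,i_0,j_0$, the first meets every far column $i\equiv i_0\pmod Q$, and the second meets every far row $j\equiv j_0\pmod Q$.

Consider a deterministic walker that can read the current color and alternates between two stages:

1. Move right until $i\equiv i_0\pmod Q$. Move up $M$ steps. Then move up until a vertical change is detected.
2. Move up until $j\equiv j_0\pmod Q$. Move right $M$ steps. Then move right until a horizontal change is detected.

A change is detected $P$ steps after it is visited, by remembering the colors seen during the last part of the stage.

Suppose that stage 1 starts far from the origin, within distance $P$ of the strip of slope $\lambda$. For a sufficiently large constant $M$, the $M$ steps take the walker above that strip. Being far from the origin, it is still below the strip of slope $\mu$. There are no changes between the strips, and the column meets the chosen ray. So the stage ends within distance $P$ of the strip of slope $\mu$. Symmetrically, stage 2 ends within distance $P$ of the strip of slope $\lambda$.

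Started sufficiently far out in the strip of slope $\lambda$, the walker thus follows an infinite monotone path $X$. Both $\lambda$ and $\mu$ are accumulation points of $j/i$ along $X$.

An infinite semilinear set contains an infinite arithmetic progression. A monotone path containing such a progression stays within bounded distance of it, and so has only one limiting slope. Hence $X$ is not semilinear.

Finally, we simulate the walker by an EFS with one predicate symbol for each state. A fact supplies the starting string. Moves become clauses $p'(a\xi)\leftarrow p(\xi)$ or $p'(\xi a)\leftarrow p(\xi)$. The color is read by a chain of tests, each using a type or its complement. A further predicate symbol collects the strings of all states, and so defines $\{Z(\mathbf n)\mid\mathbf n\in X\}$. If this language were context-free, then $X$ would be semilinear, because $Z(\mathbf n)$ determines $\mathbf n$ in our quadrant. Thus the set of types is not eliminable. ∎

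**Theorem 5.7.** *Let $\mathcal T$ be a finite set of deterministic types closed under complement. Then $\mathcal T$ is eliminable if and only if every type in $\mathcal T$ is almost regular and $\mathcal T$ is aligned. This is decidable from deterministic pushdown automata for the types.*

*Proof.* Necessity follows from Lemma 3.2, Theorem 4.4 and Lemma 5.6. Sufficiency is Theorem 5.5. To decide the condition, apply Theorem 4.4 to each type, and then Lemma 5.2. ∎

The next proposition shows how much power two conflicting ratios can add. It uses the prime-power coding of counters from Minsky (1967).

**Proposition 5.8.** *The sets $\{T_1\}$ and $\{T_2\}$ of Example 5.3 are eliminable, but emptiness is undecidable for typed regular EFSs over $\{T_1,T_2\}$.*

*Proof.* The first statement follows from Theorem 5.5.

Let $s\ge1$, and let $g>2s$ be even. Starting from $a^nb^n$, apply $\xi\mapsto a^{g/2-s}\,\xi\, b^{g-s}$ some number $t$ of times, and test $T_2$. The test succeeds exactly when $ts=n$. Then prefix letters $a$ and test $T_1$. These clauses replace $n$ by $ng/s$ if $s$ divides $n$, and fail otherwise.

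Represent two counters by the exponents of $3$ and $5$ in $n$, starting from $n=1$. The pairs $(g,s)=(6,1),(10,1)$ increase the counters, and $(16,3),(16,5)$ decrease them. For zero tests, the predicate symbols record the number of letters $a$ modulo $15$. Thus the halting problem for two-counter machines reduces to nonemptiness. ∎

## 6. Types of XML documents

This section treats types consisting of XML documents, and then nondeterministic types.

Let $\Sigma$ consist of pairs of brackets $[_a$ and $]_a$. As in Sugimoto (2009), $DS^1$ is the set of *Dyck primes*, that is, strings $[_az]_a$ with $z$ well-bracketed. The *excess* $\mathrm{ex}(z)$ is the number of left brackets minus the number of right brackets in $z$. The *depth* of a string is the greatest excess of a prefix.

**Theorem 6.1.** *A finite set of deterministic types contained in $DS^1$ is eliminable if and only if each of its members is almost regular. This is decidable.*

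*Proof.* By Lemma 3.2 and Theorems 4.4 and 5.5, it suffices to show that the set is aligned on every track $Z=\cdots vv\,w\,xx\cdots$.

In a Dyck prime, nonempty proper prefixes have positive excess and nonempty proper suffixes have negative excess. For large $i,j$, the string $Z(i,j)$ begins with a conjugate of $v$ and ends with a conjugate of $x$. So its color is empty unless $\mathrm{ex}(v)>0>\mathrm{ex}(x)$.

In the latter case, the equation $\mathrm{ex}(Z(i,j))=0$ confines all nonempty colors to finitely many parallel lines of positive rational slope. On each line the color is ultimately periodic. A common period of these lines witnesses alignment. ∎

A *balanced grammar* has productions $A\to[_a\tau]_a$, where $\tau$ is a regular expression over the nonterminals. Its language is contained in $DS^1$. It is visibly pushdown, and hence deterministic (Alur & Madhusudan (2004)). For each $h$, its strings of depth at most $h$ form a regular language.

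**Corollary 6.2.** *A finite set of languages of balanced grammars is eliminable if and only if there are $h,c$ such that each language contains, for every $n$, at most $c$ strings of length $n$ and depth greater than $h$.*

*Proof.* Let $T\setminus F$ be regular. Its depth is bounded, because two prefixes leading to the same useful state of a finite automaton must have the same excess. In a double loop $uv^*wx^*y$ with $\mathrm{ex}(v)=\mathrm{ex}(x)=0$, the depth is also bounded. In any other double loop, there are only boundedly many strings of each length with excess zero.

Conversely, the strings of $T$ of depth greater than $h$ form a context-free language. A context-free language with boundedly many strings of each length is a finite union of sets $\{uv^nwx^ny\mid n\ge0\}$ (Ilie (1994), Raz (1997)). Hence $T$ is almost regular, and Theorem 6.1 applies. ∎

**Example 6.3.** The language of $A\to[_a(A+\varepsilon)]_a$ is an eliminable type of unbounded depth. Add a root $S\to[_rAB^*]_r$ with $B\to[_b]_b$. The resulting type is not eliminable, because the chain of nested elements can now be followed by any number of empty siblings. The type $DS^1$ is not eliminable either.

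The decision procedures do not extend to arbitrary types, by the method of Greibach (1968).

**Proposition 6.4.** *Given a context-free grammar for a type $T$, it is undecidable whether $T$ is safe, and whether $\{T\}$ is eliminable.*

*Proof.* Let $\Delta=\{a,b,c\}$. For a context-free language $L\subseteq\Delta^*$, put
$$T=L\#\Delta^*\ \cup\ \Delta^*\#\{a^nb^nc^m\mid n,m\ge1\}.$$
If $L=\Delta^*$, then $T$ is regular. If some $z\in\Delta^*$ is not in $L$, then $T\cap z\#\{a^mb^nc^n\mid n,m\ge1\}$ is not context-free. Thus universality of $L$ reduces to both problems. ∎

## 7. Conclusion

We have shown that a deterministic context-free language preserves context-freeness under all intersections exactly when it is regular outside finitely many double loops. For deterministic types closed under complement, elimination from regular EFSs requires exactly one further condition, alignment. For deterministic types of XML documents, alignment is automatic. All these criteria are decidable.

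Two problems remain open. The first is whether every safe language is almost regular. Corollary 3.6 proves this for subsets of $z_1^*\cdots z_k^*$, but critical schemes cannot settle the general case. The complement of $\{aba^2b\cdots a^nb\mid n\ge1\}$, a variant of Goldstine's language, is context-free and has no critical scheme, yet it is not almost regular. The second is to classify the non-aligned sets of types that are not closed under complement, since the walker of Lemma 5.6 uses negative tests.
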